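\documentclass[preprint,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Rea}{{\rm Re}\,}
\newcommand{\Ima}{{\rm Im}\,}
\newcommand{\Prob}{{\rm Prob}}

\begin{document}

\title{Many body density of states of non-interacting fermions with random matrix levels: Bethe's formula, its fluctuations and Poisson statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the many body density of states near the ground state of $g$ spinless, non-interacting fermions that share the $N$ levels of a Gaussian or Wishart ensemble with Dyson index $\beta>0$. We assume $(\log N)^4\le g\le N/2$ in the Gaussian case, and a filling bounded away from $0$ and $1$ in the Wishart case. For excitation energies $1\ll E\ll g^{4/3}$, in units of the single particle spacing, we prove that the ensemble average is asymptotic to Bethe's formula times $(\e/2)^{1/(6\beta)}$. A single replica follows Bethe's formula times a log-normal factor, whose logarithm has variance $(1-\log 2)/(3\beta)$. This holds down to windows just wider than the many body level spacing. On the scale of that spacing the levels form a Poisson process.
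\end{abstract}

\maketitle

\section{Introduction}

Consider a system of particles that move independently in a common complex potential, so that the single particle levels can be modelled by a random matrix. Its low temperature physics is governed by the many body density of states ({\it mdos}) in the lower edge of the spectrum, that is, near the ground state. The central limit theorem gives the {\it mdos} in the bulk \cite{brody}, but it does not reach this region.

Shukla \cite{shukla} asked how the {\it mdos} in the edge follows from the single particle density of states ({\it sdos}) of Gaussian and Wishart ensembles, and pointed out that both its average and its fluctuations over the ensemble are needed. She studied the average as a convolution of averaged single particle densities. That description is suited to distinguishable subunits with independent spectra. The fermions of a nucleus or a metallic grain, however, share one spectrum and obey the Pauli principle. Their averaged {\it mdos} depends on the level correlations of all orders. For such a system we consider three questions:

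(i) What is the ensemble averaged {\it mdos} near the ground state, including its constant prefactor?

(ii) How does the {\it mdos} vary from one replica to another?

(iii) Down to which energy scale does it describe a single replica, and what happens at the many body level spacing?

For equidistant single particle levels the {\it mdos} is given by Bethe's formula \cite{bethe}. For one species of fermions this is the Hardy--Ramanujan formula for the number of partitions \cite{hr}; see \cite{mb} for a recent account. The thermodynamics of grains with random matrix levels was studied in \cite{dms}. The work closest to ours is the semiclassical theory of Leboeuf, Monastra and Rela\~no \cite{lmr}, continued in \cite{lr}. It uses a saddle point approximation and periodic orbit sums to describe the fluctuations of the logarithm of the smoothed {\it mdos}. The variance found below is the one that this approach suggests for the random matrix form factor, and we claim no priority for it as a prediction.

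Regarding (iii), the many body system is integrable, so Poisson statistics are expected by analogy with the Berry--Tabor conjecture \cite{bt}. The expectation has been examined numerically \cite{munoz} and through the many body form factor \cite{lvg,wjs}. Poisson limits have been proved for tensor products of independent random unitary matrices \cite{tkocz} and for signed sums of independent variables \cite{bcmn,bk}. In our problem the summands are strongly correlated, and the levels of interest are a vanishing fraction of the spectrum.

We answer all three questions, for every $\beta>0$ and for excitation energies that may diverge arbitrarily slowly. In the Gaussian case the results include the dilute limit $(\log N)^4\le g\ll N$, in which the Fermi level approaches the edge of the {\it sdos}. We are not aware of earlier proofs of these statements.

The paper is organized as follows. Section \ref{mdos} states the results. Sections \ref{gauss} and \ref{wishart} derive the required properties of the single particle spectrum. They use loop equations in the manner of Johansson \cite{joh} and of Bourgade, Mody and Pain \cite{bmp}, but with the spectral parameter attached to the random Fermi level. This is what allows a fixed particle number at arbitrarily slowly growing energy. Section \ref{single} treats one replica by Khinchin's local limit method \cite{khinchin,fristedt}. Section \ref{average} computes the ensemble average, and Section \ref{poisson} the level statistics.

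\section{Many body density of states}
\label{mdos}

\subsection{Formulation}

The single particle levels $\ve_1<\dots<\ve_N$ have the joint density
\begin{equation}
p(\ve)\propto\prod_{j<k}(\ve_k-\ve_j)^\beta\times
\begin{cases}
\prod_k \e^{-\beta N\ve_k^2/4} & \text{(Gaussian)},\\
\prod_k \ve_k^{\gamma}\,\e^{-\beta N\ve_k/2},\quad \ve_1>0 & \text{(Wishart)}.
\end{cases}
\label{jpdf}
\end{equation}
Here $\gamma=\beta(\alpha+1)/2-1$, and $\beta>0$ and $\alpha\ge0$ are fixed. The values $\beta=1,2,4$ give the orthogonal, unitary and symplectic ensembles, the Wishart ones being built from $(N+\alpha)\times N$ matrices. Ensemble averages are written $\langle\cdot\rangle$, and $\|\cdot\|_q$ is the corresponding $L^q$ norm.

The limiting {\it sdos}, normalized to one, is $\varrho(y)=\sqrt{4-y^2}/2\pi$ on $[-2,2]$ in the Gaussian case and $\varrho(y)=\sqrt{4/y-1}/2\pi$ on $(0,4]$ in the Wishart case. Put $\bar n(y)=N\int_{-\infty}^y\varrho$. The Fermi energy $\mu$, the mean spacing $\Delta$ and two shape parameters are defined by
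\begin{equation}
\bar n(\mu)=g,\qquad \Delta=\frac1{N\varrho(\mu)},\qquad
d_1=\Delta\frac{\varrho'(\mu)}{\varrho(\mu)},\qquad
d_2=\Delta^2\frac{\varrho''(\mu)}{\varrho(\mu)}.
\end{equation}

We measure the levels from the highest occupied one, setting $x_k=(\ve_{g+k}-\ve_g)/\Delta$ for $1-g\le k\le N-g$. A Slater determinant is specified by the set $\lambda$ of labels whose occupation differs from that in the ground state. Labels $k\ge1$ in $\lambda$ are particles, and labels $k\le0$ are holes. Let $Q(\lambda)$ be the number of particles minus the number of holes. The $g$-fermion states are the \emph{neutral} sets, those with $Q(\lambda)=0$. Their excitation energies, in units of $\Delta$, and the {\it mdos} are
\begin{equation}
E_\lambda=\sum_{k\in\lambda}|x_k|,\qquad
\rho_g(E)=\sum_{Q(\lambda)=0}\delta(E-E_\lambda).
\end{equation}
Thus the energy in each replica is counted from its own ground state. We write ${\cal N}(B)=\int_B\rho_g$ for the number of many body levels in a set $B$.

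All limits are taken as $N\to\infty$, with non-random $g=g_N$ and $E=E_N$, under the following assumption.

\medskip
\noindent{\bf Assumption A.} We have $E\to\infty$ and $E=O(g^{4/3})$. In the Gaussian case $(\log N)^4\le g\le N/2$. In the Wishart case $g/N$ stays in a compact subset of $(0,1)$.
\medskip

Bethe's formula, the associated temperature and a curvature correction are
\begin{equation}
\rho_B=\frac{\e^{\pi\sqrt{2E/3}}}{\sqrt{48}\,E},\qquad
\tau=\frac{\sqrt{6E}}{\pi},\qquad
\Theta=\frac{\pi^4\tau^3}{360}\,(7d_2-5d_1^2).
\end{equation}
Since $d_1=O(1/g)$ and $d_2=O(1/g^2)$, the correction $\Theta$ is bounded, and it tends to zero if $E\ll g^{4/3}$. The dependence on the replica will enter through one variable $\xi=\xi(E)$:
\begin{equation}
\Xi=\prod_k\bigl(1+\e^{-|x_k|/\tau}\bigr),\qquad
\xi=\log\Xi-\frac{\pi^2\tau}{6}-\frac{7\pi^4d_2\tau^3}{360},\qquad
\rho_*=\rho_B\,\e^{\Theta+\xi}.
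\label{xi}
\end{equation}

\subsection{Results}

\begin{theorem}[Ensemble average]
\label{t1}
Under Assumption A, the averaged measure $\langle\rho_g\rangle$ has a continuous density near $E$, and
\begin{equation}
\langle\rho_g(E)\rangle=(1+o(1))\,\Bigl(\frac{\e}{2}\Bigr)^{1/(6\beta)}\,\e^{\Theta}\;
\frac{\e^{\pi\sqrt{2E/3}}}{\sqrt{48}\,E}.
\end{equation}
\end{theorem}

No smoothing in energy is involved. For Gaussian ensembles $\Theta$ is negative and of exact order $E^{3/2}/g^2$. The range $E\ll g^{4/3}$, in which $\e^\Theta$ can be dropped, is therefore sharp.

\begin{theorem}[Fluctuations]
\label{t2}
Let Assumption A hold, and put $\kappa(x)=1-x/\sinh x$.

(a) The process $u\mapsto\xi(u^2E)$, $u>0$, converges in finite dimensional distributions to the centred Gaussian process with covariance
\begin{equation}
C(u,u')=\frac1{\beta uu'}\int_0^\infty\kappa(ux)\,\kappa(u'x)\,\frac{\dd x}{x^3},
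\qquad C(u,u)=\frac{1-\log2}{3\beta}.
\label{cov}
\end{equation}

(b) If $w=w_N\le1$ is non-random and $w\rho_B\to\infty$, then ${\cal N}([E,E+w])/(w\rho_*)\to1$ in probability.

(c) For each fixed integer $j\ge1$,
$\langle{\cal N}([E,E+1])^j\rangle=(1+o(1))\,(\e/2)^{j^2/(6\beta)}(\e^\Theta\rho_B)^j$.
\end{theorem}

\begin{theorem}[Level statistics]
\label{t3}
Let Assumption A hold.

(a) The points $\rho_*(E_\lambda-E)$, with $\lambda$ neutral, converge in distribution to a Poisson process of unit intensity. The convergence is joint with that of $\xi$, and the two limits are independent.

(b) For each $a>0$, the fraction of spacings between consecutive levels in $[E,E+1]$ that exceed $a/\rho_*$ tends to $\e^{-a}$ in probability.
\end{theorem}

In the proofs, $c$, $C$ and the constants implicit in $\lesssim$ and $\asymp$ are independent of $N$. We write $O(\tau^{-\infty})$ for a quantity smaller than every power of $1/\tau$. Note that $\tau\to\infty$ and $\tau\lesssim g^{2/3}$.

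\section{Stationary Gaussian ensembles}
\label{gauss}

\subsection{The spectrum seen from the Fermi level}

Let $\ell$ be one quarter of the distance from $\mu$ to the nearest edge of the {\it sdos}. Then $\ell\asymp g\Delta$. Let $s(z)=N^{-1}\sum_k(\ve_k-z)^{-1}$, and let $m(z)$ be the corresponding transform of $\varrho$. With $\tilde m=1/m=-z-m$ we have
\begin{equation}
P:=s^2+zs+1=(s-m)(s-\tilde m),\qquad m-\tilde m=\sqrt{z^2-4}.
\end{equation}
These formulas give $N\Delta|m-\tilde m|\lesssim1+|z-\mu|/\ell$ in the upper half plane. For $|z-\mu|\le3\ell$ they give
\begin{equation}
N\Delta(m-\tilde m)=2\pi i+O(|z-\mu|/\ell),\qquad N\Delta|m'|\lesssim1/\ell.
\label{mreg}
\end{equation}

\begin{lemma}
\label{local}
Let $z=z_0+x+i\eta$, with $x$ and $\eta>0$ non-random. Suppose either that $z_0\in[-2,2]$ is constant and $x=0$, or that $z_0$ is the point of $[\mu-\ell,\mu+\ell]$ closest to $\ve_g$ and $|x|\le\ell+\eta$. Then, uniformly in $q\ge1$,
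\begin{equation}
\|s(z)-m(z)\|_q\lesssim\frac{\sqrt q}{N\eta}.
\end{equation}
\end{lemma}

\begin{proof}
We adapt the argument of \cite{bmp}. Put $R=|s-m|+|m-\tilde m|$. The argument of $\sqrt{z^2-4}$ lies in $[\pi/8,7\pi/8]$, and $-\Ima\tilde m\ge\Ima m>0$ because $|m|\le1$. Since $\Ima s>0$, it follows that $|s-\tilde m|\ge-\Ima\tilde m\gtrsim|m-\tilde m|$. Hence
\begin{equation}
|s-\tilde m|\asymp R,\qquad \Ima s\le R.
\label{stab}
\end{equation}
Also $|m-\tilde m|\asymp R_0$ for a non-random number $R_0$. Indeed, when $z_0$ is random it varies by at most $2\ell$, while $z$ stays at distance at least $\ell$ from $\pm2$.

Let $v_k=(\ve_k-z)^{-1}$ and $\partial_v=\sum_kv_k\,\partial/\partial\ve_k$. The density (\ref{jpdf}) vanishes when two levels meet. Integration by parts therefore gives
\begin{equation}
\langle\partial_vF\rangle=\Bigl\langle F\Bigl(\frac\beta2N^2P-r\Bigr)\Bigr\rangle,
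\qquad r=\Bigl(\frac\beta2-1\Bigr)Ns'(z)+\frac{z_0'}{(\ve_g-z)^2},
\label{loop}
\end{equation}
where $z_0'=\partial z_0/\partial\ve_g\in\{0,1\}$. Note that $\partial_v$ also acts on $z$, with $\partial_vz=z_0'v_g$.

We have $|v_k|\le1/\eta$ and $\sum_k|\ve_k-z|^{-2}=N\,\Ima s/\eta$. Moreover $|m'|+|\tilde m'|\lesssim R/\eta$, since $|m'|\le\Ima m/\eta$ and $\eta\le|m-\tilde m|$. Consequently
\begin{equation}
|r|\lesssim NR/\eta,\qquad|\partial_vr|\lesssim NR/\eta^3,\qquad|\partial_vP|\lesssim R^2/\eta^2.
\label{der}
\end{equation}

Take $F=P^{q-1}\bar P^q$ with $q$ an integer, and put $b=\|R\|_{2q}/(N\eta)$. H\"older's inequality gives
$\|P\|_{2q}^2\lesssim b\|P\|_{2q}+qb^2$, so $\|P\|_{2q}\lesssim\sqrt q\,b$. Writing $t=\|s-m\|_{2q}$ and using (\ref{stab}), we obtain
\[
t(t+R_0)\lesssim\|P\|_{2q}\lesssim\frac{\sqrt q}{N\eta}\,(t+R_0).\qedhere
\]
\end{proof}

From now on $z_0$ is the point of $[\mu-\ell,\mu+\ell]$ closest to $\ve_g$, unless stated otherwise. We put
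\[
h(\zeta)=N\Delta\,(s-m)(z_0+\Delta\zeta),\qquad D(y)=\#\{k:\ve_k\le y\}-\bar n(y).
\]

\begin{lemma}
\label{count}
For non-random $y\in[-2,2]$ and $|x|\le\ell/\Delta$,
\[
\|D(y)\|_q\lesssim\sqrt q\,\log N,\qquad
\|D(z_0+\Delta x)-D(z_0)\|_q\lesssim\sqrt q\,\log(2+|x|).
\]
\end{lemma}

\begin{proof}
The elementary formula
\[
{\bf 1}_{a\le0}=\frac12-\frac1\pi\int_\eta^\infty\frac{a\,\dd t}{a^2+t^2}
-\frac1\pi\frac{a\eta}{a^2+\eta^2}+O\Bigl(\frac{\eta^2}{a^2+\eta^2}\Bigr)
\]
implies
\[
D(y)=-\frac N\pi\int_\eta^\infty\Rea(s-m)(y+it)\,\dd t
+O\bigl(N\eta\,(|s-m|+\Ima m)(y+i\eta)\bigr).
\]
For the first bound take $\eta=1/N$, and use Lemma \ref{local} for $t\le N$. For $t>N$ use $|s-m|\lesssim t^{-2}(1+N^{-1}\sum|\ve_k|)$. The last bracket has $L^q$ norm $O(\sqrt q)$, because $N\sum\ve_k^2$ is a gamma variable with shape parameter of order $N^2$.

For the second bound take $\eta=\Delta$. By Cauchy's theorem, the difference of the two integrals above the height $\Delta(1+|x|)$ is given by an integral over the horizontal segment at that height. Apply Lemma \ref{local} on the three remaining segments.
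\end{proof}

If $|\ve_g-\mu|>a\Delta$ with $a\le\ell/\Delta$, then $|D|\gtrsim a$ at one of the points $\mu\pm a\Delta$. Hence
\begin{equation}
\Prob(|\ve_g-\mu|>a\Delta)\le C\e^{-ca^2/\log^2N},\qquad 0\le a\le\ell/\Delta.
\label{fermi}
\end{equation}
In particular, the event ${\cal A}=\{z_0=\ve_g\}$ fails with probability at most $C\e^{-cg^{3/2}}$. This is smaller than every power of $1/N$. We shall also use Taylor's formula in the form
\begin{equation}
N\Delta\,\varrho(z_0+\Delta x)=1+d_1x+\tfrac12d_2x^2
+O\Bigl(\frac{|z_0-\mu|}{\ell}+\frac{|x|^3}{g^3}\Bigr),\qquad|x|\le\ell/\Delta.
\label{taylor}
\end{equation}

\subsection{Fluctuation of the partition function}

\begin{lemma}
\label{clt}
Theorem \ref{t2}(a) holds, and $\langle\e^{t\xi}\rangle\to(\e/2)^{t^2/(6\beta)}$ for every real $t$.
\end{lemma}

\begin{proof}
{\it The resolvent.} Put $T=\tau\Delta$ and $X(\zeta)=\tau h(\tau\zeta)$. By Lemma \ref{local}, $X$ has bounded moments on compact subsets of the upper half plane. It is therefore tight as a random analytic function.

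Apply (\ref{loop}) at $z=z_0+T\zeta$ to a monomial $F$ in finitely many values of $X$ and $\bar X$, and multiply by $T\Delta$. By (\ref{mreg}) and (\ref{fermi}),
\[
T\Delta\,\frac\beta2N^2P=\beta\pi i\,X(\zeta)+o(1),\qquad T\Delta\,r=o(1),
\]
where the errors tend to zero in every $L^q$. With $z'=z_0+T\zeta'$, direct differentiation gives
\[
T\Delta\,\partial_vX(\zeta')
=-\frac{\partial}{\partial\zeta'}\,\frac{N\Delta\,(s(z)-s(z'))}{\zeta-\zeta'}
+\Delta z_0'v_gX'(\zeta').
\]
The last term is $O(|X'|/\tau)$. The same formula holds for $\overline{X(\zeta')}$, with $\zeta'$ replaced by $\bar\zeta'$. The numerator $N\Delta(s(z)-s(z'))$ tends to $0$ when $z'$ is in the upper half plane, and to $2\pi i$ when it is in the lower one. Thus
\[
\langle X(\zeta)F\rangle=-\frac2\beta\sum_{\zeta'}\frac1{(\zeta-\bar\zeta')^2}
\Bigl\langle\frac{\partial F}{\partial\overline{X(\zeta')}}\Bigr\rangle+o(1).
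\]
This is Wick's recursion, so $X$ converges to a centred complex Gaussian analytic function. In the limit,
\begin{equation}
\langle\Rea X'(i\omega)\,\Rea X'(i\omega')\rangle=\frac{6}{\beta(\omega+\omega')^4}
=\frac1\beta\int_0^\infty k^3\e^{-k(\omega+\omega')}\,\dd k.
\label{xcov}
\end{equation}

{\it The linear statistic.} Let $f(y)=\log(1+\e^{-|y|})$, so that $\log\Xi=\sum f(x_k/\tau)$. The Fourier transform of $f$ is
$2\sum_{n\ge1}(-1)^{n-1}/(n^2+k^2)=\kappa(\pi k)/k^2$.
The function $W(\omega)={\rm dist}(\omega,2\pi\mathbb Z)^2/4\pi$ has derivative $\sum_{n\ge1}(-1)^{n-1}\sin(n\omega)/(\pi n)$, and hence Laplace transform $\kappa(\pi k)/(2\pi k^3)$. Since
$-\Rea(y-i\omega)^{-2}=\int_0^\infty k\e^{-k\omega}\cos(ky)\,\dd k$, we conclude that
\[
f(y)=-2\int_0^\infty W(\omega)\,\Rea(y-i\omega)^{-2}\,\dd\omega.
\]
It follows that
\begin{equation}
Y_u:=\int f\Bigl(\frac{y-z_0}{uT}\Bigr)\dd D(y)
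=-2u\int_0^\infty W(\omega/u)\,\Rea X'(i\omega)\,\dd\omega.
\label{Y}
\end{equation}
Lemma \ref{local} and Cauchy's estimate give $\|X'(i\omega)\|_q\lesssim\sqrt q/\omega^2$ for all $\omega>0$, and $W(\omega)/\omega^2$ is integrable. Therefore $\|Y_u\|_q\lesssim\sqrt q$, and the integral (\ref{Y}) can be truncated at both ends uniformly in $N$. So the $Y_u$ converge jointly to Gaussian variables. By (\ref{xcov}) their covariance is $C(u,u')$.

To evaluate the variance, use the Mellin transforms of $1/\sinh x$ and $1/\sinh^2x$. By analytic continuation to $-4<a<0$,
\[
\int_0^\infty\kappa(x)^2x^{a-1}\dd x
=\zeta_R(a+1)\bigl[2^{-a}\Gamma(a+2)-4(1-2^{-a-1})\Gamma(a+1)\bigr],
\]
where $\zeta_R$ is Riemann's zeta function. As $a\to-2$ the bracket tends to $4(\log2-1)$, and $\zeta_R(-1)=-1/12$. The integral at $a=-2$ is thus $(1-\log2)/3$.

{\it Return to $\xi$.} On ${\cal A}$, eq.(\ref{taylor}) and the integrals $\int f=\pi^2/6$ and $\int y^2f=7\pi^4/180$ give
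\[
\xi=Y_1+O(\tau|z_0-\mu|/\ell)+o(1).
\]
By (\ref{fermi}), the middle term has Gaussian tails on the scale $\tau\log N/g\lesssim g^{-1/12}$. The same holds for $\xi(u^2E)-Y_u$. This proves Theorem \ref{t2}(a), and shows that $\langle\e^{t\xi}{\bf 1}_{\cal A}\rangle$ is bounded for every $t$.

It remains to control the complement of ${\cal A}$. Let $D_*=\sup|D|$. Lemma \ref{count}, applied at the $N+1$ quantiles of $\varrho$, gives $\langle\e^{tD_*}\rangle\le\e^{C_t\log^2N}$. For the semicircle, $\bar n(y+a)\lesssim\bar n(y)+Na^{3/2}$ when $a>0$. Also $\bar n(\ve_g)\le g+D_*$ and $NT^{3/2}\lesssim g$. Hence $\log\Xi\lesssim g+D_*$, and so $|\xi|\lesssim g+D_*$. By the Cauchy--Schwarz inequality,
\[
\langle\e^{t\xi}{\bf 1}_{{\cal A}^c}\rangle\le\e^{C_tg-cg^{3/2}}\to0.
\]
Uniform integrability now gives the convergence of the exponential moments.
\end{proof}

\subsection{Typical replicas}

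Put $L=\tau^{0.01}$ and $M=\tau^{1.1}$, so that $M\ll g$. Let ${\cal G}\subset{\cal A}$ be the event on which
\begin{gather}
|\ve_g-\mu|\le\ell\tau^{-2/3},\qquad
\sum_{|x_k|>M/2}\e^{-|x_k|/2\tau}\le\e^{-\tau^{0.05}},\label{good1}\\
|h(x+i)|+|D(\ve_g+\Delta x)-D(\ve_g)|\le L\quad\text{for all integers }|x|\le4M.\label{good2}
\end{gather}
Then $\Prob({\cal G}^c)=O(\tau^{-\infty})$. The first condition follows from (\ref{fermi}), and the third from Lemmas \ref{local} and \ref{count}. For the second, the number of levels within $a\Delta$ of $z_0$ is at most $2aN\Delta\,\Ima s(z_0+ia\Delta)$. Its mean is $O(a^2)$ for $a\ge1$, and Markov's inequality applies.

On ${\cal G}$, eq.(\ref{taylor}) gives
\[
\#\{k:x_k\le x\}-g=x+\tfrac12d_1x^2+O(\tau^{0.44}),\qquad|x|\le4M.
\]
Let $F$ be a fixed piecewise smooth function with finitely many jumps and $|F(y)|+|F'(y)|\lesssim\e^{-|y|/2}$. Partial integration and (\ref{good1}) yield
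\begin{equation}
\sum_kF(x_k/\tau)=\tau\int F(y)\,\dd y+d_1\tau^2\int yF(y)\,\dd y+O(\tau^{0.44}).
\label{sums}
\end{equation}

We also need to know that the levels are not close to an arithmetic progression, and that no two of them nearly coincide.

\begin{lemma}
\label{generic}
(a) For each fixed $K$ there is an event ${\cal G}_K\subset{\cal G}$, of probability $1-O(\tau^{-\infty})$, on which
\begin{equation}
\sum_{0<x_k\le\tau}\bigl(1-\cos(tx_k+\theta)\bigr)\ge\tau^{1/3}
\quad\text{for all real $\theta$ and }\ \tau^{-1}\le|t|\le\tau^K.
\label{nonlattice}
\end{equation}

(b) Let $\delta=\tau^{-5}$, and let $Z_k$ be standard Gaussian variables, independent of each other and of the levels. Replacing $x_k$ by $x_k+\delta Z_k$ for $0<|k|\le M$ changes the law of the levels by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
On ${\cal G}$, every unit interval in $[-3M,3M]$ contains $O(L)$ of the points $x_k$, by (\ref{good2}). The force exerted at a point $|y|\le3M$ by the distant levels and the potential is also small:
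\begin{equation}
\sum_{|x_k-y|>1}\frac1{y-x_k}-\frac{N\Delta}2(\ve_g+\Delta y)=O(L).
\label{force}
\end{equation}
Indeed, let $z=\ve_g+\Delta(x+i)$, with $x$ the integer nearest to $y$. The sum equals $-N\Delta\,\Rea s(z)+O(N\Delta\,\Ima s(z))$. Now use (\ref{good2}), the identity $m+z/2=(m-\tilde m)/2$, and $N\Delta^2\lesssim1$.

We claim that, for fixed $j$ and every Borel set $B\subset[-2M,2M]^j$,
\begin{equation}
\bigl\langle{\bf 1}_{\cal G}\,\#\{\text{distinct }k_1,\dots,k_j\ne0:(x_{k_1},\dots,x_{k_j})\in B\}\bigr\rangle
\lesssim L^{4j}|B|.
\label{corr}
\end{equation}
Regard the points other than $x_0$ as exchangeable, subject to exactly $g-1$ of them being negative. Cut the line into intervals of length $1/L$, with $0$ as an endpoint. It suffices to take $B$ inside a product $I=I_1\times\dots\times I_j$ of such intervals. Moving $j$ points within $I$ preserves the constraint.

Fix $\ve_g$ and the remaining points. As a function of $y\in I$, the density is proportional to $|\Pi(y)|^\beta\e^{U(y)}$. Here the polynomial $\Pi$ collects the factors $y_a-y_b$, and the factors $y_a-x_k$ with $x_k$ within distance one of $I_a$. If the whole configuration is in ${\cal G}$, the fixed variables satisfy two conditions: there are $O(L)$ points within distance one of each $I_a$, and $|\nabla U|\lesssim L$ on $I$.

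Under these two conditions $U$ varies by $O(1)$ on $I$, and $\Pi$ has degree $O(L)$ in each variable. Markov's polynomial inequality says that the derivative of a polynomial of degree $n$ on an interval $J$ is at most $2n^2/|J|$ times its maximum modulus. So $|\Pi|$ exceeds half its maximum on a subset of $I$ of volume $\gtrsim L^{-3j}$. The density is therefore at most $CL^{3j}$ times its integral over $I$. Integrate this bound over $y\in B$, and over the fixed variables subject to the two conditions. The left side of (\ref{corr}) is then at most $CL^{3j}|B|$ times the mean number of tuples in $I$, taken on an event where that number is $O(L^j)$. This proves (\ref{corr}).

For (a), fix $t$ and $\theta$. The set $B=\{x\in[0,\tau]:{\rm dist}(tx+\theta,2\pi\mathbb Z)\le\tau^{-1/4}\}$ has measure $O(\tau^{3/4})$. By (\ref{corr}) for $B^j$, the probability that ${\cal G}$ holds and $B$ contains at least $\tau/2$ points is $O((L^4\tau^{-1/4})^j)$, for every $j$. If $B$ contains fewer points, the sum in (\ref{nonlattice}) is $\gtrsim\tau^{1/2}$ on ${\cal G}$. Now take a union bound over a grid of mesh $\tau^{-2}$ in $(t,\theta)$. Between grid points the sum changes by $O(1)$.

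For (b), apply (\ref{corr}) with $j=1,2$. With probability $1-o(1)$, the event ${\cal G}$ holds and all gaps in $[-2M,2M]$ exceed $\tau^{-2}$. We may also assume $|Z_k|\le\tau$. Along the displacement we then have $|\partial\log p/\partial x_k|\lesssim L\tau^2$, by (\ref{force}). So $\log p$ changes by $O(ML\tau^3\delta)=o(1)$. Thus $p$ and its translate have ratio $1+o(1)$ on a set of probability $1-o(1)$, which proves (b).
\end{proof}

\section{Stationary Wishart ensembles}
\label{wishart}

Lemmas \ref{local}--\ref{generic} also hold for Wishart ensembles, with the constant points $z_0$ and $y$ in Lemmas \ref{local} and \ref{count} restricted to $[\mu-\ell,\mu+\ell]$. We list the changes in the proofs. Now $\ell\asymp1$, $\Delta\asymp1/N$ and $g\asymp N$.

We take
\[
v_k=\frac{\ve_k}{z(\ve_k-z)}=\frac1z+\frac1{\ve_k-z}.
\]
This vanishes at the hard edge, so no boundary term arises, and $|v_k|\le2/\eta$. Eq.(\ref{loop}) holds with
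\[
P=s^2+s+\frac1z,\qquad
r=\Bigl(\frac\beta2-1\Bigr)Ns'+\frac{\gamma Ns}{z}+z_0'\Bigl(\frac1{(\ve_g-z)^2}-\frac1{z^2}\Bigr).
\]
The roots of $P$ are $m$ and $\tilde m=-1-m$.

Only the region $|\Rea z-\mu|\le2\ell+\eta$ is needed in Lemma \ref{local}. There $|m-\tilde m|=|1-4/z|^{1/2}\asymp1$. For bounded $\eta$ we have $-\Ima\tilde m=\Ima m\gtrsim1$, by compactness. For large $\eta$ we have $|s-\tilde m|\ge1-2/\eta$. Hence (\ref{stab}) holds. Since $R\gtrsim1+|s|$ and $|z|\gtrsim1+\eta$, so does (\ref{der}). Eqs.(\ref{mreg}) and (\ref{taylor}) hold because $\varrho$ is analytic and positive on $(0,4)$.

In Lemma \ref{count}, the gamma variable is $N\sum\ve_k$. It gives the required bound for $q\le N^2$, and for larger $q$ we use $|D|\le N$. In Lemma \ref{clt}, the new terms of $v$ and $r$ contribute $O(T)=o(1)$ to Wick's recursion. On ${\cal A}^c$ the trivial bound $|\xi|\lesssim N$ suffices. In (\ref{force}), the force of the potential becomes $-N\Delta/2+O(\Delta)$, and we use $m+1/2=(m-\tilde m)/2$.

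The rest of the paper applies to both families of ensembles.

\section{Density of states of a single replica}
\label{single}

Fix a replica. Let $\mathbb P$ be the grand canonical measure on all sets $\lambda$,
\begin{equation}
\mathbb P(\lambda)=\e^{-E_\lambda/\tau}/\Xi,
\label{gibbs}
\end{equation}
and let $\mathbb E$ be its expectation. Under $\mathbb P$ the labels belong to $\lambda$ independently, with probabilities $p_k=(1+\e^{|x_k|/\tau})^{-1}$. Put
\begin{equation}
\bar Q=\frac{\pi^2d_1\tau^2}6=O(\sqrt\tau),\qquad
A=\frac{\e^{-\bar Q^2/2\tau}}{\sqrt{48}\,E}\asymp\tau^{-2},
\qquad\text{so that}\qquad \Xi\,\e^{E/\tau}A=\rho_*.
\label{A}
\end{equation}
By (\ref{gibbs}), every family ${\cal C}$ of sets satisfies
\begin{equation}
{\cal N}_{\cal C}:=\#\{\lambda\in{\cal C}:E_\lambda\le E+3\}\lesssim\tau^2\rho_*\,\mathbb P({\cal C}).
\label{crude}
\end{equation}
Below, $\varphi_\Sigma$ denotes the centred Gaussian density with covariance matrix $\Sigma$.

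\begin{lemma}
\label{llt}
Fix $j$ and $K\ge1$, and let $\lambda_1,\dots,\lambda_j$ be independent with law $\mathbb P$. Then
\[
\mathbb E\Bigl[\varphi_\Sigma(E_{\lambda_1}-y_1,\dots,E_{\lambda_j}-y_j)\prod_a{\bf 1}_{Q(\lambda_a)=0}\Bigr]=(1+o(1))\,A^j,
\]
uniformly over replicas in ${\cal G}_K$, matrices $\tau^{-K}\le\Sigma\le1$, and points $|y_a-E|\le2$.
\end{lemma}

\begin{proof}
By (\ref{sums}), the vector $\tau^{-1/2}\bigl(Q-\bar Q,\ (E_\lambda-E)/\tau\bigr)$ has mean $o(1)$ and covariance ${\rm diag}(1,\pi^2/3)+o(1)$. The third moments of its independent summands add up to $O(\tau^{-1/2})$. So it is asymptotically Gaussian.

The characteristic function $\Phi(t,\theta)=\mathbb E\,\e^{it(E_\lambda-E)+i\theta Q}$ satisfies
\[
|\Phi(t,\theta)|\le\exp\Bigl[-\sum_kp_k(1-p_k)\bigl(1-\cos(tx_k+\theta)\bigr)\Bigr].
\]
Keep only the terms with $0<x_k\le\tau$. For $|\theta|\le\pi$ and $|t|\le1/\tau$ we have $|tx_k+\theta|\le\pi+1$, and (\ref{sums}) gives $|\Phi|\le\e^{-c\tau(\theta^2+\tau^2t^2)}$. For $1/\tau\le|t|\le\tau^K$, eq.(\ref{nonlattice}) gives $|\Phi|\le\e^{-c\tau^{1/3}}$.

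Let $\chi(t)=(2\pi)^{-1}\int_{-\pi}^\pi\Phi\,\dd\theta$. Dominated convergence, in the variables $\tau^{1/2}\theta$ and $\tau^{3/2}t$, yields
\[
\int_{|t|\le\tau^K}|\chi-\chi_0|\,\dd t=o(\tau^{-2}),\qquad
\chi_0(t)=\frac{\e^{-\bar Q^2/2\tau}}{\sqrt{2\pi\tau}}\,\e^{-\pi^2\tau^3t^2/6}.
\]
The expectation in the lemma equals
\[
(2\pi)^{-j}\int\e^{-t\cdot\Sigma t/2}\prod_a\chi(t_a)\,\e^{it_a(E-y_a)}\,\dd^jt.
\]
The region where some $|t_a|>\tau^K$ contributes $O(\tau^{-\infty})$. Elsewhere we may replace $\chi$ by $\chi_0$, which is concentrated on $|t|\lesssim\tau^{-3/2}$. Finally, $(2\pi)^{-1}\int\chi_0=A$.
\end{proof}

Take $j=1$ and use (\ref{gibbs}) and (\ref{A}). On ${\cal G}_K$ we obtain
\begin{equation}
\int_{E-1}^{E+1}\varphi_{\tau^{-K}}(y-E)\,\rho_g(y)\,\dd y=(1+o(1))\,\rho_*,
\qquad{\cal N}([E,E+1])\lesssim\rho_*.
\label{smooth}
\end{equation}
The second bound comes from the choice $\Sigma=1$.

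\section{Average many body density of states}
\label{average}

To remove the smoothing in (\ref{smooth}), we show that the ensemble average is regular. For a non-random family ${\cal C}$ of neutral sets, let $\rho_{\cal C}$ be its contribution to $\rho_g$.

\begin{lemma}
\label{wegner}
There is a constant $C_0$ such that, on $(E-2,E+2)$, the measure $\langle\rho_{\cal C}\rangle$ has a density whose supremum and Lipschitz constant are $O(\tau^{C_0}\|{\cal N}_{\cal C}\|_2)$.
\end{lemma}

\begin{proof}
Use the identity (\ref{loop}) with $z=\ve_g+iE\Delta$ for all replicas, so that $z_0'=1$. Put
\[
{\cal D}=\Delta^2\sum_k(\Rea v_k)\frac{\partial}{\partial\ve_k},\qquad
S=\Delta^2\,\Rea\Bigl(\frac\beta2N^2P-r\Bigr).
\]
Then $\langle{\cal D}F\rangle=\langle SF\rangle$ for real $F$.

On ${\cal A}$, eq.(\ref{der}) gives $|S|+|{\cal D}S|\lesssim(1+N\Delta R)^2$, and $N\Delta R\lesssim|h(iE)|+E$. Outside ${\cal A}$, both quantities are at most $(N+|\ve_g|)^C$, while $\Prob({\cal A}^c)$ is smaller than every power of $1/N$. Hence $\|S\|_4+\|{\cal D}S\|_4\lesssim E^2$.

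For both families of ensembles, ${\cal D}x_k=x_k/(x_k^2+E^2)$. This field stretches the spectrum about the Fermi level, and so raises every excitation energy. If $|E_\lambda-E|\le2$, then
\[
a:={\cal D}E_\lambda=\sum_{k\in\lambda}\frac{|x_k|}{x_k^2+E^2}\asymp\frac1E,
\qquad|{\cal D}a|+|{\cal D}^2a|\lesssim a.
\]

Put ${\cal L}F=SF/a-{\cal D}(F/a)$. For a smooth $\phi$ supported in $(E-2,E+2)$ we have
$\langle\phi'(E_\lambda)F\rangle=\langle\phi(E_\lambda)\,{\cal L}F\rangle$. Applying this twice gives
$\langle\phi''(E_\lambda)\rangle=\langle\phi(E_\lambda)\,{\cal L}^21\rangle$, where
$|{\cal L}^21|\lesssim E^2(1+S^2+|{\cal D}S|)$.

Sum over $\lambda\in{\cal C}$ and apply the Cauchy--Schwarz inequality. The second distributional derivative of $\langle\rho_{\cal C}\rangle$ on the interval is then a measure of total variation $O(E^6\|{\cal N}_{\cal C}\|_2)$. The mass of $\langle\rho_{\cal C}\rangle$ itself is at most $\|{\cal N}_{\cal C}\|_2$. These two bounds imply the lemma.
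\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let ${\cal C}$ consist of all neutral sets. By (\ref{crude}) and Lemma \ref{clt}, $\|{\cal N}_{\cal C}\|_2\lesssim\tau^2\rho_B$. Choose $K=2C_0+6$. Lemma \ref{wegner} shows that $\langle\rho_g(E)\rangle$ differs by $o(\rho_B)$ from the average of the integral in (\ref{smooth}).

On ${\cal G}_K$ that integral is $(1+o(1))\rho_*$. Outside ${\cal G}_K$ it is $O(\tau^{K/2+2}\rho_*)$, by (\ref{crude}). By the Cauchy--Schwarz inequality this part contributes $O(\tau^{-\infty})\rho_B$ to the average. Therefore
$\langle\rho_g(E)\rangle=(1+o(1))\,\rho_B\,\e^\Theta\langle\e^\xi\rangle$, and Lemma \ref{clt} completes the proof.
\end{proof}

\section{Fluctuations and level statistics}
\label{poisson}

We now prove Theorem \ref{t2}(b),(c) and Theorem \ref{t3}. The noise of Lemma \ref{generic}(b) does not change the ensemble asymptotically, yet it moves the many body levels by far more than their spacing. We can therefore fix a replica and average over this noise alone.

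\subsection{Reduction to a Gaussian average}

Call $\lambda$ \emph{central} if all its labels satisfy $|k|\le M$. On ${\cal G}$, the other sets have $\mathbb P$-probability $O(\tau^{-\infty})$, by (\ref{good1}). By (\ref{crude}) and Lemmas \ref{clt} and \ref{wegner}, the mean number of non-central levels in a non-random set $B\subset(E-2,E+2)$ is $O(\tau^{-\infty})\rho_B|B|$. Since $\xi$ is tight, a window of width $O(1/\rho_*)$ about a non-random energy lies, with probability $1-o(1)$, in a non-random window of width $\tau/\rho_B$. So the non-central sets can be ignored in Theorem \ref{t2}(b) and Theorem \ref{t3}.

For any $\lambda$, let $b_\lambda$ be its indicator vector on the labels $0<|k|\le M$. Distinct neutral central sets have distinct vectors, because neutrality determines whether $0\in\lambda$. By Lemma \ref{generic}(b), we may replace their energies by
\[
E_\lambda'=E_\lambda+\delta\,b_\lambda\cdot Z,
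\]
where the sign of $Z_k$ has been reversed for holes. With probability $1-o(1)$, this replacement changes $\xi$ and all the central energies by $o(1)$. We may thus keep the original value of $\rho_*$, and count only sets with $|E_\lambda-E|\le3$. Let ${\cal N}'(B)$ be the number of such neutral central sets with $E'_\lambda\in B$.

\begin{lemma}
\label{fact}
Fix $j$ and $c_0>0$. Uniformly over replicas in ${\cal G}_{10}$ and Borel sets $B\subset(E-2,E+2)$ with $\rho_*|B|\ge c_0$, the $j$-th factorial moment of ${\cal N}'(B)$ with respect to $Z$ is $(1+o(1))(\rho_*|B|)^j$.
\end{lemma}

\begin{proof}
As in \cite{bcmn,bk}, we sort the $j$-tuples of distinct sets by the rank of their vectors $b_\lambda$. By (\ref{gibbs}) and (\ref{A}), each sum over a set with $|E_\lambda-E|\le3$ equals $(1+o(1))\rho_*/A$ times the corresponding $\mathbb P$-expectation.

{\it Rank $j$.} The vector $(E'_{\lambda_a})_a$ is Gaussian with covariance $\Sigma_{aa'}=\delta^2\,b_{\lambda_a}\cdot b_{\lambda_{a'}}$. The Gram determinant is a positive integer, so the density is at most $\delta^{-j}$. We may therefore discard any family of tuples of probability $O(\tau^{-\infty})$.

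Let $\Sigma_0=\mathbb E\,\Sigma$. Its diagonal entries are $\delta^2\sum p_k$ and its other entries are $\delta^2\sum p_k^2$, with sums over $0<|k|\le M$. By (\ref{sums}), all its eigenvalues are of order $\delta^2\tau=\tau^{-9}$. Each overlap $b_{\lambda_a}\cdot b_{\lambda_{a'}}$ is a sum of independent Bernoulli variables, with mean $O(\tau)$. Bernstein's inequality shows that
\[
(1-\tau^{-1/3})\Sigma_0\le\Sigma\le(1+\tau^{-1/3})\Sigma_0
\]
outside an event of probability $O(\tau^{-\infty})$. When these inequalities hold, the tuple has full rank, and
\[
(1-o(1))\,\varphi_{(1-\tau^{-1/3})\Sigma_0}\le\varphi_\Sigma\le(1+o(1))\,\varphi_{(1+\tau^{-1/3})\Sigma_0}.
\]
In the expectations of these two bounds, the restrictions on centrality, on $|E_{\lambda_a}-E|$ and on $\Sigma$ can be dropped at a cost $O(\tau^{-\infty})$. Lemma \ref{llt}, integrated over $B^j$, then shows that the tuples of rank $j$ contribute $(1+o(1))(\rho_*|B|)^j$.

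{\it Rank $n<j$.} All the vectors are nonzero, so $n\ge1$. Choose $n$ independent ones. Their span contains at most $2^n$ vectors with entries in $\{0,1\}$, so there are $O(1)$ ways to complete the tuple.

Suppose that each chosen vector has a label belonging to none of the other chosen vectors, and that some label belongs to all of them. Consider a vector of the span with entries in $\{0,1\}$. The first property forces each of its coefficients to be $0$ or $1$. The second forces their sum to be at most $1$. Such a vector is zero or one of the chosen vectors, so the tuple cannot be completed.

Hence one of these patterns of membership is absent at every label. Each of the $\asymp\tau$ labels with $0<x_k\le\tau$ shows a given pattern independently, with probability bounded below. So the absence has probability $O(\e^{-c\tau})$. Using the density bound $\delta^{-n}$, the tuples of rank $n$ contribute at most
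\[
C\e^{-c\tau}\bigl(\rho_*|B|/(A\delta)\bigr)^n=O(\tau^{-\infty})\,(\rho_*|B|)^j.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{t2} and \ref{t3}}

Theorem \ref{t2}(a) was proved in Lemma \ref{clt}. For part (b), take $B=[E,E+w]$. Since $\xi$ is tight, $w\rho_*\to\infty$ in probability. Lemma \ref{fact} with $j=1,2$ and Chebyshev's inequality give the claim.

For part (c), the ratio ${\cal N}([E,E+1])/\rho_*$ is $O(1)$ on ${\cal G}_{10}$ by (\ref{smooth}), and it is always $O(\tau^2)$ by (\ref{crude}). By part (b), it therefore tends to $1$ in every $L^q$. The claim follows from Lemma \ref{clt}.

For Theorem \ref{t3}, fix distinct $y,y'\in[0,1]$ and finite unions $J,J'$ of bounded intervals. Take
\[
B=(E+y+J/\rho_*)\cup(E+y'+J'/\rho_*).
\]
By Lemma \ref{fact}, conditionally on a typical replica, ${\cal N}'(B)$ converges with all its moments to a Poisson variable of mean $|J|+|J'|$. Convergence of the means and of the void probabilities, on all finite unions of intervals, implies convergence to a simple point process \cite{kall}. The rescaled levels near $E+y$ and $E+y'$ thus converge to two independent Poisson processes. The limit does not depend on the replica on which we conditioned, so it is independent of $\xi$. This proves part (a).

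For part (b), let $I_a(y)$ be the indicator that $[E+y,E+y+a/\rho_*]$ contains no level. We have just shown that $\langle I_a(y)\rangle\to\e^{-a}$, and that $\langle I_a(y)I_a(y')\rangle\to\e^{-2a}$ for $y\ne y'$. By bounded convergence, $\int_0^1I_a(y)\,\dd y\to\e^{-a}$ in probability.

Let $\sigma_1,\dots,\sigma_n$ be the spacings in $[E,E+1]$, multiplied by $\rho_*$. The empty intervals at the two ends of the window have length $o(1)$ in probability, and $n/\rho_*\to1$ by Theorem \ref{t2}(b). Hence
\[
\frac1n\sum_k(\sigma_k-a)_+=\int_0^1I_a(y)\,\dd y+o(1)\to\e^{-a}
\]
in probability, for every $a>0$. The left side is convex in $a$, so its right derivative converges as well. This is the statement $n^{-1}\#\{k:\sigma_k>a\}\to\e^{-a}$. \qed

\section{Conclusion}

For spinless non-interacting fermions satisfying Assumption A, the {\it mdos} at a given excitation energy depends on the replica, to leading order, through one asymptotically Gaussian variable. Its limiting law depends only on $\beta$. It is the same for Gaussian and Wishart ensembles, and in the Gaussian case it is the same at finite filling and in the dilute limit. For $1\ll E\ll g^{4/3}$, the ensemble average exceeds Bethe's formula by a factor of about $1.052$ in the orthogonal class and $1.026$ in the unitary class.

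The {\it mdos} in the edge is not self-averaging. The relative variance of the number of levels in a unit window tends to $(\e/2)^{1/(3\beta)}-1$, although that number diverges. In the orthogonal class this is a standard deviation of about $33\%$. Spectral and ensemble averages therefore differ. Each typical replica has exponentially distributed spacings, whereas levels unfolded with the ensemble averaged {\it mdos} form a Poisson process with a random, log-normal intensity.

We have not treated interactions, spin degeneracy, or excitation energies $E\gg g^{4/3}$. The Brownian ensembles considered in \cite{shukla} also lie outside our proofs, which use the explicit density (\ref{jpdf}). It would be interesting to know how the constant $(\e/2)^{1/(6\beta)}$ changes along such a crossover between symmetry classes.

\end{document}
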